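\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Structural Similarity on Sparsely Sampled Algebraic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernelized low-rank representation separates manifolds whose feature spans are independent, a hypothesis that fails as soon as two manifolds meet. We remove this hypothesis for noiseless data on any number of irreducible algebraic varieties of dimension at most $d$ in $\R^D$, none containing another. What matters is the crowding $\rho$ of the family, which measures its concentration in larger varieties. We prove that under the polynomial kernel of degree $m$, the spans are independent up to a fraction $O_d(D^2\rho/m)$ of their total dimension. If each variety carries an evenly spread sample of at least twice the dimension of its span, then a reweighted representation, in the limit of vanishing regularization, places on average at most such a fraction of its weight on wrong manifolds. No condition on angles, curvature, separation or density is needed. For fixed $d$ and $D$, no method improves on the rate $\rho/m$ in the worst case over these samples, which may contain coincident observations. Guarantees for nearest neighbor graphs and anomaly detection follow.
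\end{abstract}

\section{Introduction}

Graph-based learning begins by deciding which observations are neighbors. When the data lie on several manifolds, the neighbors of an observation should come from its own manifold. Euclidean distance achieves this when the sample is much finer than the gaps between manifolds. No sample size is enough for every geometry, as two nearly coincident lines show.

Wang, Saligrama and Casta\~{n}\'{o}n \cite{wsc} proposed a structural similarity for sparse samples. They compute a kernelized low-rank representation (KLRR) $Z$ of the data, extending \cite{ck,lrr}, and compare observations by the angle between columns of $Z$. They show that $Z$ is nearly block diagonal if the manifolds span independent subspaces of feature space. This leaves open the question behind the method: how sparse may the sample be? Independence cannot hold for intersecting manifolds, since a common point lies in both spans. A richer kernel may reduce the overlap, but it also enlarges each span, and more observations are then needed to fill it.

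We answer this question for algebraic manifolds and polynomial kernels. For $d$-dimensional manifolds, the \emph{crowding} is the least $\rho\ge1$ such that the manifolds inside any larger irreducible variety $W$ have total degree at most $\rho^{\dim W-d}\deg W$. It equals $k$ for $k$ lines in a plane, and it is about $k^{1/(D-d)}$ for $k$ generic $d$-planes in $\R^D$. Our main result, Theorem~\ref{t.indep}, is that the spans of \emph{every} family become nearly independent once the kernel degree is large compared with $D^2\rho$.

It follows that $O_d((D^2\rho/\epsilon)^d)$ noiseless, evenly spread observations per unit of degree suffice for a reweighted KLRR to place all but a fraction $\epsilon$ of its weight on the correct manifolds (Theorem~\ref{t.block}). The weights use no labels. The manifolds may be singular, tangent or arbitrarily close, and the observations may be drawn from any distributions that give no mass to proper subvarieties. When $\rho$ is bounded, which allows exponentially many manifolds in $D$, the number of observations per unit of degree is polynomial in $D$. The dependence on $\rho$ and $\epsilon$ is optimal in the worst case (Theorem~\ref{t.lower}).

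Existing guarantees for multi-manifold clustering rest on local linear approximations or on paths of small curvature \cite{acl,alz,thl,cln,cl}. They cover smooth manifolds, and several allow noise, but their sample sizes depend on separation, angles, curvature or density. Algebraic subspace clustering \cite{gpca,tv} is free of these quantities and is exact. It uses polynomials whose degree is the number $k$ of subspaces, and determining these on a $d$-plane takes order $k^d$ points. For fixed $D$ and accuracy, our bound replaces $k^d$ by $\rho^d$, which can be as small as $k^{d/(D-d)}$. Independence at low degree is known for generic lines \cite{hh} and for randomly perturbed subspaces \cite{besv}. Upper bounds on the rank of a lifted union appear in \cite{ongie}. We need a lower bound for arbitrary arrangements.

Crowding comes from incidence geometry \cite{gk}. For manifolds of equal dimension it is built from the concentration parameters of Walsh \cite{walsh}, who used them to bound intersections, with unspecified dependence on $D$. Koll\'ar \cite{kollar} bounded intersections of lines in three dimensions through Hilbert polynomials. Chardin and Philippon \cite{cp} gave lower bounds for Hilbert functions in terms of defining equations and studied obstructions to interpolation at points. Our proof adapts the method of Angehrn and Siu \cite{as} for separating points. The additional steps are to impose conditions only for the manifolds inside the current singular locus, and to transfer singularities from finitely many points to a whole manifold. This gives the polynomial dependence on $D$.

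As in \cite{wsc}, the guarantees concern the similarity matrix and its neighborhoods. We do not prove that each block is connected, and our statement about noise is only qualitative.

\section{Structured Similarity on Crowded Manifolds}

\subsection{Polynomial Kernels and Crowding}

Let $V_1,\dots,V_k\subset\C^D$ be irreducible varieties, none containing another, with degrees $\delta_j$ and dimensions $d_j\le d$, where $1\le d<D$. We call them the \emph{members} of the family. Members of positive dimension are the manifolds, and the data lie among their real points. Members of dimension zero will represent anomalies. Constants $C_d,c_d>0$ depend only on $d$.

Let $\phi$ be the feature map of the kernel $(1+x^Ty)^m$. The span of $\phi(V)$ has dimension $h_V(m)$, the dimension of the space of polynomials of degree at most $m$ restricted to $V$. We write $h_j$ for $h_{V_j}$ and $h_J$ for the function of $\bigcup_{j\in J}V_j$. For irreducible $W$ of dimension $e$, Chardin \cite{chardin} proved
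\begin{align}
h_W(m)\le \deg W\binom{m+e}{e}\le (m+1)^e\deg W, \label{chardin}
\end{align}
and $h_W(m)\sim m^e\deg W/e!$ as $m\to\infty$.

\begin{definition}
The crowding of the family is the least $\rho\ge1$ such that every irreducible variety $W\subseteq\C^D$ satisfies
\begin{align}
\sum_{j:\,V_j\subsetneq W}\delta_j\,\rho^{d_j}\le \rho^{\dim W}\deg W. \label{crowd}
\end{align}
\end{definition}

Clearly $\rho\le\sum_j\delta_j$, and passing to a subfamily does not increase $\rho$.

\begin{prop}
\label{p.crowd}
The crowding of a union of two families is at most the sum of their crowdings. Let $0\le d'<D$, let $q$ be a positive integer and let $k\le q^{D-d'}$. Then $k$ translates of a coordinate $d'$-plane, with distinct offsets in $\{0,\dots,q-1\}^{D-d'}$, have crowding at most $q$. So do $k$ generic affine $d'$-planes.
\end{prop}

\begin{proof}
Divide \eqref{crowd} by its right side. At $\rho=\rho_1+\rho_2$, a family of crowding $\rho_l$ contributes at most $\rho_l/\rho$. This proves the first claim.

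By B\'ezout's theorem and induction on $e$, a variety of pure dimension $e$ and degree $\delta$ contains at most $\delta q^e$ points of a grid of side $q$. If $W$ contains one of the translates, it projects onto the free coordinates. A generic fiber has dimension $\dim W-d'$ and degree at most $\deg W$, and it contains one grid point for each translate in $W$. This proves the second claim.

By properness of the Chow variety, it is a closed condition that a given set of planes lies on an effective cycle of given dimension and degree. A violation of \eqref{crowd} at $\rho=q$ implies one of finitely many such conditions, and the translates satisfy none of them. Hence generic planes satisfy none of them either.
\end{proof}

\subsection{Near Independence in the Expanded Basis}

We look for a polynomial of low degree that vanishes on all members but one. For $1\le e\le D$, put
\begin{align*}
\gamma_e&=1-\min(d,e-1)/e\ \ge\ 1/(d+1),\\
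b&=\lceil C_0D^2\rho\rceil,\qquad a_e=2b\,(\rho/b)^{\gamma_e}.
\end{align*}
We fix $C_0\ge1$, depending only on $d$, so that
\begin{align}
\sum_{e=1}^D(e+1)a_e<b. \label{budget}
\end{align}
This is possible because $a_e/b\le2C_0^{-1/(d+1)}D^{-2\gamma_e}$ and $\sum_e(e+1)D^{-2\gamma_e}\le C_d$. Indeed, the terms with $e\ge2d\log D$ have $D^{-2\gamma_e}\le3D^{-2}$. The others sum to at most $(2d\log D+1)^2D^{-2/(d+1)}$.

A \emph{potential} is a finite sum $\Psi=\sum_lt_l\log\sum_s|f_{ls}|^2$, with $t_l\ge0$ and nonzero polynomials $f_{ls}$. Its \emph{cost} is $\sum_lt_l\max_s\deg f_{ls}$. Let $\cN(\Psi)$ be the set of points of $\C^D$ near which $\exp(-\Psi)$ is not integrable. We use three published facts.

\emph{(F1) Resolution} \cite[Ch.~9]{laz}. Finitely many potentials have a common log resolution $\mu$. It provides finitely many smooth irreducible divisors $E$ with normal crossings, such that for every nonnegative combination $\Psi$ of the potentials,
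\[
\cN(\Psi)=\bigcup_{E:\ \nu_E(\Psi)\ge A_E}\mu(E).
\]
Here $A_E-1$ is the order of the Jacobian of $\mu$ along $E$, and $\nu_E(\Psi)=\sum_lt_l\min_s\operatorname{ord}_E(f_{ls}\circ\mu)$. By Bertini's theorem, a generic affine subspace $L$ satisfies $\cN(t\Psi|_L)=\cN(t\Psi)\cap L$ for all $t\geq0$.

\emph{(F2) H\"ormander--Bombieri--Skoda} \cite[Ch.~VIII]{dem}. If $x\notin\cN(\Psi)$ and $\kappa>0$, there is an entire function $P$ with $P(x)=1$ and
\[
\int|P(y)|^2\exp(-\Psi(y))\,(1+|y|^2)^{-D-\kappa}\,dy<\infty .
\]
This $P$ vanishes on $\cN(\Psi)$. If $\Psi$ has cost less than $b$ and $\kappa$ is small, then $P$ is a polynomial of degree at most $b$.

\emph{(F3) Semicontinuity} \cite[Thm.~0.2]{dk}. If potentials $\Psi_s$ converge to a potential $\Psi$ in $L^1_{\rm loc}$, and $y_s\in\cN(\Psi_s)$ converge to $y$, then $y\in\cN(t\Psi)$ for all $t>1$. By (F1), $y\in\cN(\Psi)$.

Two consequences of (F1) will be used repeatedly. For potentials $\Psi,\psi$ and $t>0$,
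\begin{align}
\cN(\Psi)\subseteq\cN(\Psi+t\psi)\subseteq\cN(\Psi)\cup\{\psi=-\infty\}. \label{sandwich}
\end{align}
If $W$ is an irreducible component of $\cN(\Psi)$ on which $\psi=-\infty$, then
\begin{align}
W\subseteq\cN((1-\eta)\Psi+t\psi)\quad\text{for small }\eta>0. \label{keep}
\end{align}
For the latter, take $E$ with $\mu(E)=W$ and $\nu_E(\Psi)\ge A_E$, and note that $\nu_E(\psi)>0$.

\begin{lem}
\label{l.local}
Let $W$ be a component of $\cN(\Psi)$ of dimension $e\ge1$, or let $W=\C^D$, $e=D$ and $\Psi=0$. Let $M$ be a positive integer and $t=(e+\frac12)/M$. There are $\eta_0>0$ and a dense Zariski open set $W^\circ$ of smooth points of $W$ with the following property. If $\psi=\log\sum_s|f_s|^2$ and every $f_s|_W$ vanishes to order at least $M$ at $y\in W^\circ$, then $y\in\cN((1-\eta)\Psi+t\psi)$ for $0<\eta\le\eta_0$.
\end{lem}

\begin{proof}
For $W=\C^D$ this follows from $Mt>D$. Otherwise take $E$ with $\mu(E)=W$ and $\nu_E(\Psi)\ge A_E$. Over a generic $y\in W$ there is a point of $E$, on no other divisor, at which $E\to W$ is a submersion.

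Choose coordinates $(u,v)$ at $y$ with $W=\{v=0\}$, and a local equation $\zeta$ for $E$. Then $\zeta$ and $u\in\C^e$ are part of a coordinate system on the resolution, and $|v|\le C|\zeta|$ there. After the change of variables, the integrand is at least a constant times
\[
|\zeta|^{2\eta A_E-2}\,(|\zeta|+|u|^M)^{-2t}.
\]
Integration over $|\zeta|\le|u|^M$ leaves at least a constant times $|u|^{-2M(t-\eta A_E)}$. This is not integrable on $\C^e$ when $\eta\le1/(2MA_E)$.
\end{proof}

Call an irreducible variety \emph{critical} for $\Psi$ if it is not contained in $\cN((1-\eta)\Psi)$ for any $\eta\in(0,1)$.

\begin{lem}
\label{l.cut}
There is a potential $\Psi$ of cost less than $b$ such that $\cN(\Psi)$ contains every member, and some member is a critical component of $\cN(\Psi)$.
\end{lem}

\begin{proof}
Suppose that $\cN(\Psi)$ contains every member, that some member is critical, and that no critical member is a component. Let $Y$ be the union of the components of $\cN(\Psi)$ that contain a critical member, and let $e=\dim Y\ge1$. We construct a new potential with the first two properties and with smaller $\dim Y$, at an added cost of at most $(e+1)a_e$.

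The same construction applies at the start to $\Psi=0$ and $Y=\C^D$, where all members are critical. The process stops at the latest when $\dim Y=0$. Each value of $e$ occurs at most once, so by \eqref{budget} all costs stay below $b$.

\emph{Test points.} On each critical member $V_j$ choose $h_j(b)$ points, such that a polynomial of degree at most $b$ vanishing at them vanishes on $V_j$. Let $W$ be an $e$-dimensional component of $Y$. By \eqref{chardin} and \eqref{crowd}, the number of test points belonging to critical members contained in $W$ is at most
\begin{align*}
\sum_{V_j\subsetneq W}\delta_j(2b)^{d_j}
&\le(2b/\rho)^{\min(d,e-1)}\rho^e\deg W\\
&<a_e^e\deg W .
\end{align*}
Approximate each of these points by a sequence in $W^\circ$, indexed by $s$.

Vanishing to order $M$ at a smooth point of $W$ imposes $\binom{M+e-1}{e}\sim M^e/e!$ conditions, while $h_W(\lfloor a_eM\rfloor)\sim(a_eM)^e\deg W/e!$. Fix $M$ large. For every $s$ there is then a polynomial $F_{W,s}$ of degree at most $a_eM$ whose restriction to $W$ is nonzero and vanishes to order $M$ at all the $s$th approximating points. Choose it of unit norm in a fixed complement of the polynomials vanishing on $W$. Along a subsequence $F_{W,s}\to F_W$ for all $W$, and $F_W|_W\ne0$.

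\emph{The new singularity.} Let $g_1,g_2,\dots$ be finitely many generators of the ideal of $Y$. Let $G_W$ be a polynomial that vanishes on the other components of $Y$ but not on $W$. These do not depend on $M$. Put
\[
f=\sum_WG_WF_W,\qquad \psi=\log\Big(|f|^2+\sum_l|g_l|^2\Big),
\]
where $W$ runs over the $e$-dimensional components. Define $\psi_s$ in the same way from the $F_{W,s}$, so that $\psi_s\to\psi$ in $L^1_{\rm loc}$. The set $\{\psi=-\infty\}=Y\cap\{f=0\}$ has dimension less than $e$, and it contains the components of $Y$ of dimension less than $e$.

Let $t_1=(e+\frac12)/M$. The cost of $t_1\psi$ is at most $t_1(a_eM+O(1))\le(e+1)a_e$ for large $M$. Write $\Psi_t=(1-\eta)\Psi+t\psi$, with $\eta$ so small that all noncritical members lie in $\cN((1-2\eta)\Psi)$.

We claim that for small $\eta$, every member lies in $\cN(\Psi_{t_1})$. This holds for noncritical members by \eqref{sandwich}, and for members in the smaller components of $Y$ by \eqref{keep}. Any other member $V_j$ is critical and lies in an $e$-dimensional component $W$. Lemma~\ref{l.local}, applied to $\psi_s$, and (F3) show that its test points lie in $\cN(\Psi_{t_1})$. If some point of $V_j$ did not, (F2) would give a polynomial of degree at most $b$ that vanishes at the test points but not on $V_j$. This is impossible, which proves the claim.

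\emph{Lowering the dimension.} By (F1) there is a least $t\in[0,t_1]$ for which $\cN(\Psi_t)$ contains all members. It is positive because some member is critical for $\Psi$. By minimality, some member is contained in no $\cN(\Psi_{t'})$ with $t'<t$, and this member is critical for $\Psi_t$.

By the choice of $\eta$, any member critical for $\Psi_t$ is also critical for $\Psi$, so it is not contained in $\cN((1-\eta)\Psi)$. By \eqref{sandwich}, each component of $\cN(\Psi_t)$ containing it lies in $\{\psi=-\infty\}$, and so has dimension less than $e$. Thus $\Psi_t$ is the required potential.
\end{proof}

\begin{thm}
\label{t.indep}
Let $b=\lceil C_0D^2\rho\rceil$. Every nonempty subfamily $J$ has a member $V$ and a polynomial of degree at most $b$ that vanishes on the other members of $J$ but not on $V$. Moreover, for $m\ge2b$,
\begin{align}
h_J(m)\ge\sum_{j\in J}\Big(1-\frac{2bd_j}{m}\Big)\,\delta_j\binom{m+d_j}{d_j}. \label{main}
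\end{align}
\end{thm}

\begin{proof}
Apply Lemma~\ref{l.cut} to $J$, whose members satisfy \eqref{crowd}, and let $V=V_j$ be the critical component. Choose a polynomial $f$ that vanishes on the other components of $\cN(\Psi)$ but not on $V$. For small $t$ and then small $\eta$, the potential $(1-\eta)\Psi+t\log|f|^2$ has cost less than $b$. By \eqref{sandwich} and \eqref{keep}, its nonintegrable set contains the other components but not $V$.

By (F2), some polynomial $P$ of degree at most $b$ vanishes on those components but not on $V$. They contain all other members of $J$, since $V$ contains none. This proves the first statement. Since $V$ is irreducible, the products $PQ$ with $\deg Q\le m-b$ show that
\begin{align}
h_J(m)\ge h_{J\setminus j}(m)+h_j(m-b). \label{peel}
\end{align}

If $d_j=0$, the last term is one. Otherwise take a generic affine subspace $L$ of codimension $d_j$. It meets $V$ transversally in $\delta_j$ points, and by (F1) each is a critical component of $\cN(\Psi|_L)$. The preceding argument, carried out in $L$, gives polynomials $P_1,\dots,P_{\delta_j}$ of degree at most $b$, each nonzero at exactly one of these points.

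Choose affine coordinates $(u,v)$ with $L=\{u=0\}$. Near $L$, the variety $V$ contains $\delta_j$ graphs $v=v_l(u)$, and the matrix $[P_i(v_l(u))]$ is invertible for small $u$. Therefore $\sum_iQ_i(u)P_i(v)$ vanishes on $V$ only if all $Q_i$ are zero. This gives
\begin{align*}
h_j(m-b)&\ge\delta_j\binom{m-2b+d_j}{d_j}\\
&\ge\Big(1-\frac{2bd_j}{m}\Big)\delta_j\binom{m+d_j}{d_j}.
\end{align*}
Induction on $|J|$ using \eqref{peel} proves \eqref{main}.
\end{proof}

In the rest of this section and in Section~\ref{s.ad}, we assume $m\ge4db$ and put
\[
\epsilon=2db/m\le\min(1/2,\ C_dD^2\rho/m).
\]
With $r_j=h_j(m)$, inequalities \eqref{chardin} and \eqref{main} give
\begin{align}
\sum_{j\in J}r_j-h_J(m)\le\epsilon\sum_{j\in J:\,d_j>0}r_j \label{defect}
\end{align}
for every subfamily. The hypothesis of \cite{wsc} is that the left side is zero. Inequality \eqref{defect} takes its place.

For $k$ lines, the first statement of Theorem~\ref{t.indep} orders them so that each meets the later ones in at most $b$ points. They therefore have $O(D^2\rho k)$ intersection points. This is the bound of Walsh \cite{walsh} for such points, with a constant that is polynomial in the dimension.

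\subsection{Balanced Low-Rank Transformation}

Let $x_1,\dots,x_N\in\R^D$ be the observations. Their indices are partitioned into unknown classes $X_j$ of size $n_j$, with $x_i\in V_j$ for $i\in X_j$. A member of dimension zero is observed once. The other observations are \emph{nominal}, and $n$ is their number. We write $\rk S$ for the rank of $\{\phi(x_i):i\in S\}$.

\begin{definition}
The class $X_j$ is evenly spread if there is a random subset of $X_j$ that always gives a basis of the span of $\phi(V_j)$, and that contains each index with the same probability $p_j=r_j/n_j$.
\end{definition}

This holds if any $r_j$ of the observations give a basis. In particular, it holds almost surely for $n_j\ge r_j$ independent draws from any distribution on $V_j\cap\R^D$ that gives no mass to proper subvarieties. \emph{We assume that every nominal class is evenly spread and has $n_j\ge2r_j$.} By \eqref{chardin}, $2\delta_j(m+1)^{d_j}$ draws suffice. For anomalies, $p_j=1$.

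The KLRR of a kernel matrix keeps its eigenvectors and replaces each eigenvalue $\sigma>\lambda$ by $1-\lambda/\sigma$, and the others by zero \cite{wsc}. As $\lambda\downarrow0$, it becomes the orthogonal projector onto the range. Its diagonal can be very uneven, so we first rescale the features. Let $Z(\omega)$ be this projector for the vectors $\omega_i\phi(x_i)$, where $\omega_i>0$.

Let $\cB$ be the convex hull of the indicator vectors of the bases among the $\phi(x_i)$. By the Cauchy--Binet formula, the diagonal of $Z(\omega)$ is the mean of the distribution on bases $B$ with probabilities proportional to $\det(\phi(x_i):i\in B)^2\prod_{i\in B}\omega_i^2$. This is an exponential family, so the diagonals fill the relative interior of $\cB$.

Let $\tau$ maximize $\sum_i\log\tau_i$ over $\cB$. A \emph{balanced KLRR} is any limit $Z$ of matrices $Z(\omega)$ whose diagonals tend to $\tau$. It exists by compactness, is an orthogonal projector, and is defined from the kernel matrix alone. When $\tau$ is constant, this is the radial isotropic scaling of \cite{barthe,forster}, used for subspace recovery in \cite{hm}. In general, $\tau$ is the lexicographically optimal base of \cite{fuji}.

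\begin{lem}
\label{l.diag}
Let $y_i=\tau_i/p_j$ for $i\in X_j$. Then $0<y_i\le1$ and $\sum_{i=1}^N(1-y_i)\le2\epsilon n$.
\end{lem}

\begin{proof}
No feature vector is zero, so all $\tau_i$ are positive. Optimality gives
\begin{align}
\sum_i\tau_i'/\tau_i\le N\quad\text{for all }\tau'\in\cB, \label{opt}
\end{align}
with equality at $\tau'=\tau$. By the greedy algorithm, the maximum of the left side is $\int_0^\infty\rk\{i:1/\tau_i>u\}\,du$. Write $\tau(S)=\sum_{i\in S}\tau_i$. Since $\tau(S)\le\rk S$ for every $S$, equality must hold for each set $S=\{i:\tau_i<\theta\}$.

Take $\theta=\max_{i\in X_j}\tau_i$. Even spreading gives $\rk(X_j\cap S)\ge p_j|X_j\cap S|$. Hence, by submodularity,
\begin{align*}
\theta|X_j\setminus S|&\le\rk(S\cup X_j)-\rk S\\
&\le r_j-\rk(X_j\cap S)\le p_j|X_j\setminus S|.
\end{align*}
This proves $y_i\le1$.

Next draw the random basis of each class. Extract a basis of the whole data set from their union greedily, taking the classes in order of increasing $p_j$. Let $\tau'\in\cB$ be the vector of inclusion probabilities, and put $y_i'=\tau'_i/p_j\in[0,1]$. With $J_u=\{j:1/p_j>u\}$, inequality \eqref{defect} gives
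\[
\sum_iy_i'=\int_0^\infty h_{J_u}(m)\,du\ge N-\epsilon n .
\]
By \eqref{opt}, $\sum_iy_i'/y_i\le N$. Summing the inequality $1-y_i\le(1-y'_i)+(y_i'/y_i-y_i')$ completes the proof.
\end{proof}

For $i\in X_j$, let $o_i=\sum_{l\notin X_j}z_{il}^2$. The \emph{leak} of a nominal observation is
\[
\ell_i=o_i\Big/\sum_{l\ne i}z_{il}^2 .
\]
It is the probability of leaving the class of $i$ when a neighbor $l\neq i$ is chosen with probability proportional to $z_{il}^2$.

\begin{thm}
\label{t.block}
Let $m\ge4db$, and let every nominal class be evenly spread with $n_j\ge2r_j$. Then every balanced KLRR satisfies
\[
\frac1n\sum_{i\ \mathrm{nominal}}\ell_i\le12\epsilon\le\frac{C_dD^2\rho}{m}.
\]
\end{thm}

\begin{proof}
A positive semidefinite matrix $A$ satisfies
\begin{align}
\|A\|_F^2\ge2\tr A-\rk A, \label{frob}
\end{align}
since $\sigma^2\ge2\sigma-1$ for each nonzero eigenvalue. The diagonal block $Z_j$ of class $j$ has rank at most $r_j$, because this holds for every $Z(\omega)$. Since $Z^2=Z$,
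\[
\sum_{i\in X_j}o_i=\tr Z_j-\|Z_j\|_F^2\le r_j-\tr Z_j .
\]
Dividing by $p_j$ and applying Lemma~\ref{l.diag} gives
\begin{align}
\sum_j\sum_{i\in X_j}\frac{o_i}{p_j}\le\sum_i(1-y_i)\le2\epsilon n. \label{off}
\end{align}
At most $4\epsilon n$ observations have $y_i<1/2$. Any other nominal observation has $p_j/2\le\tau_i\le1/2$. Hence $\sum_{l\ne i}z_{il}^2=\tau_i(1-\tau_i)\ge p_j/4$, and by \eqref{off} these observations have total leak at most $8\epsilon n$.
\end{proof}

The classes may have very different sizes. The number and positions of the manifolds enter the bound only through $\rho$.

\subsection{Structural Neighborhoods}

The similarities of \cite{wsc} are
\[
w_{il}=\frac{z_i^Tz_l}{\|z_i\|\|z_l\|},\qquad
s_{il}=w_{il}\exp\Big(-\frac{\|x_i-x_l\|^2}{2\sigma^2}\Big),
\]
where $z_i$ is column $i$ of $Z$, and the structural distance is $\sqrt{2-2s_{il}}$. A small leak does not by itself control nearest neighbors, since the correct weight might be spread thinly. We exclude this with the rank argument for entrywise powers used in \cite{alon}.

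\begin{thm}
\label{t.knn}
In the setting of Theorem~\ref{t.block}, suppose $p_-\le p_j\le p_+$ for all nominal classes, and let $\sigma$ be at least the diameter of the data. Then all but a fraction
\[
C_d\big(K\sqrt{p_+}+\epsilon/p_-\big)
\]
of the nominal observations have their $K$ structurally nearest neighbors in their own class.
\end{thm}

\begin{proof}
Call $i$ \emph{clean} if $y_i\ge1/2$ and $o_i\le\tau_i/100$. By Lemma~\ref{l.diag} and \eqref{off}, at most $404\epsilon n$ observations are not clean. A clean column has at most a tenth of its norm outside its class. Thus $|w_{il}|\le1/5$ for clean observations in different classes.

Since $w_{il}=z_{il}/\sqrt{\tau_i\tau_l}$, every $l$ satisfies
\begin{align}
\sum_i\tau_iw_{il}^2=1. \label{row}
\end{align}
So an observation that is not clean has $w_{il}>1/5$ for at most $50/p_-$ clean nominal $i$. It follows that all but $O(\epsilon n/p_-)$ nominal observations have $s_{il}\le1/5$ for every $l$ outside their class.

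Let $S$ be the set of clean $i$ in a nominal class $X_j$ for which fewer than $K$ other $l\in X_j$ have $w_{il}\ge1/2$. A cone of half-angle $30^\circ$ contains at most $K$ of the columns indexed by $S$. Hence, for $i\in S$, at most $2K$ indices $l\in S$ have $w_{il}^2\ge3/4$. By \eqref{row},
\[
\sum_{l\in S}w_{il}^{2q}\le2K+\frac{2}{p_j}\Big(\frac34\Big)^{q-1}\le3K
\]
for an integer $q=O(\log(1/p_j))$.

The matrix $A=[w_{il}^q]_{i,l\in S}$ has rank at most $h_j(qm)$. Indeed, for each $Z(\omega)$ its columns are values of polynomials of degree at most $qm$, up to a common scaling of the rows, and the rank bound passes to the limit. By \eqref{chardin}, and \eqref{main} with $J=\{j\}$, we have $h_j(qm)\le2q^dr_j$. Now $(\tr A)^2\le\|A\|_F^2\rk A$ gives
\[
|S|\le6Kq^dp_jn_j\le C_dK\sqrt{p_+}\,n_j .
\]
Each clean $i\in X_j\setminus S$ has $K$ other observations in its class with $s_{il}\ge\frac12\exp(-\frac12)>0.3$. Combining the two exceptional sets proves the theorem.
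\end{proof}

If the ratios $p_j$ are comparable and small, the $K$-nearest neighbor graph is therefore correct at most observations once $m$ is a large enough multiple of $D^2\rho$. The weights of $Z$ are also local in the original space, even without the Gaussian factor.

\begin{prop}
In the setting of Theorem~\ref{t.block}, let $F$ be any real polynomial map of degree $a\le m$ that is nonzero at every observation. Let $\theta_{il}$ be the angle between $F(x_i)$ and $F(x_l)$. Then
\[
\sum_{i,l}z_{il}^2\sin^2\theta_{il}\le C_d\,\frac{a+D^2\rho}{m}\sum_{i,l}z_{il}^2 .
\]
\end{prop}

\begin{proof}
Let $h$ be the Hilbert function of the whole family, so that $\sum_{i,l} z_{il}^2=h(m)$. The matrix $[z_{il}\cos\theta_{il}]$ is positive semidefinite, with trace $h(m)$ and rank at most $h(m+a)$. By \eqref{frob}, the left side is at most $h(m+a)-h(m)$. By \eqref{chardin} and \eqref{main}, $h(m+a)/h(m)\le(1+a/m)^d/(1-\epsilon)$.
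\end{proof}

With $F(x)=(1,Tx)$ for an affine map $T$, this shows that one matrix $Z$ is local, in this angular sense, in all affine coordinate systems at once.

For $\lambda>0$, the KLRR is continuous in the observations. For each fixed data set, Theorems~\ref{t.block} and \ref{t.knn} therefore persist, up to an arbitrarily small loss, for suitable finite weights, positive $\lambda$ and sufficiently small noise. The tolerated noise depends on the data. It cannot be uniform, since no separation is assumed.

\section{Anomaly Detection in Contaminated Samples}
\label{s.ad}

The detector of \cite{wsc} measures residuals against a training set known to be nominal. The balanced representation needs no such set. An observation with nonzero residual against all the others belongs to every basis, so it has $z_{ii}=1$. We declare $x_i$ anomalous if $z_{ii}>1/2$.

\begin{thm}
In the setting of Theorem~\ref{t.block}, with the anomalies counted in the crowding, this test raises no false alarm and misses at most $4\epsilon n$ anomalies.
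\end{thm}

\begin{proof}
By Lemma~\ref{l.diag}, a nominal observation has $z_{ii}\le p_j\le1/2$. A missed anomaly has $1-y_i\ge1/2$, and the same lemma bounds the number of these.
\end{proof}

The bound involves the number $n$ of nominal observations, which may be far smaller than $N$. By Proposition~\ref{p.crowd}, $q^D$ generic anomalies add at most $q$ to the crowding. For fixed manifolds and fixed $\epsilon$, order $m^d$ nominal observations can thus be picked out from order $m^D$ anomalies, with Theorem~\ref{t.block} remaining valid.

\section{Lower Bounds}

\subsection{Kernel Degree}

Crowding determines the degree at which \eqref{main} becomes effective for every family, up to the factor $C_dD^2$.

\begin{prop}
If $1\le m\le\rho-1$, some nonempty subfamily $J$ satisfies
\[
h_J(m)\le\frac{m+1}{\rho}\sum_{j\in J}\delta_j\binom{m+d_j}{d_j}.
\]
\end{prop}

\begin{proof}
Only varieties with $\deg W\le\sum_j\delta_j$ constrain $\rho$, and they give finitely many distinct inequalities \eqref{crowd}. Since $\rho>1$, equality holds for some $W$, say of dimension $e$. Let $J$ be the set of members properly contained in $W$. By \eqref{chardin},
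\[
h_J(m)\le h_W(m)\le\sum_{j\in J}\delta_j\rho^{d_j-e}\binom{m+e}{e}.
\]
Finally, $\binom{m+e}{e}\le(m+1)^{e-d_j}\binom{m+d_j}{d_j}$ and $e>d_j$.
\end{proof}

A factor of order $D$ in $b$ is also necessary. The $k=q^{D-1}$ parallel lines of Proposition~\ref{p.crowd} have $\rho=q$. Counting monomials gives $h(m)=k\,(m+1-(D-1)(q-1)/2)$ for large $m$, so \eqref{main} forces $b\ge(D-1)(\rho-1)/4$. We do not know whether $D^2$ can be lowered to $D$.

\subsection{Arbitrary Neighborhood Rules}

A \emph{neighborhood rule} takes the unlabeled data and assigns to each observation a probability distribution on the others. Its leak at $i$ is the mass placed outside the class of $i$.

\begin{thm}
\label{t.lower}
Let $1\le d<D$, $\rho\ge2$ and $m\ge2$. For every neighborhood rule there is a family of $d$-planes of crowding at most $\rho$, with evenly spread classes of size $2r_j$, on which the average leak is at least $c_d\min(1,\rho/m)$.
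\end{thm}

\begin{proof}
Let $q=\lfloor\min(\rho,m)/2\rfloor$, and write $\xi_1,\dots,\xi_D$ for the coordinates. Take all planes on which $\xi_1,\xi_3,\dots,\xi_{d+1}$ are free and the other coordinates are fixed in $\{0,\dots,q-1\}$. Add their images under the exchange of $\xi_1$ and $\xi_2$. By Proposition~\ref{p.crowd}, the crowding is at most $2q\le\rho$.

On each plane, observe the points whose free coordinates are nonnegative integers with sum at most $m$. Observe also their translates by $1/2$ in every free coordinate. Each of these two sets gives a basis, so the class is evenly spread.

A point of the first set with $\xi_1,\xi_2<q$ and $\xi_3+\dots+\xi_{d+1}\le m-q$ is observed twice, once for each of the two planes through it. Each plane has $q\binom{m-q+d-1}{d-1}$ such points, which is a fraction at least $c_dq/m$ of its class.

Exchange the labels within each coincident pair independently with probability $1/2$. The data do not change, and every resulting labeling satisfies the assumptions. An observation in a pair shares its label with any given other observation with probability at most $1/2$. Its expected leak is therefore at least $1/2$, and some labeling attains the stated bound.
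\end{proof}

For fixed $d$ and $D$, Theorems~\ref{t.block} and \ref{t.lower} show that the minimax leak over evenly spread samples has order $\min(1,\rho/m)$, and that the balanced KLRR attains it. For $d$-dimensional manifolds with $s\asymp m^d$ observations per unit of degree, this is $\min(1,\rho s^{-1/d})$, so the threshold is $s\asymp\rho^d$.

The example uses coincident observations. By a small perturbation within the planes, the same lower bound holds on samples in general position for every rule that is continuous in the data. It need not hold there for discontinuous rules, such as an exhaustive search for exact linear dependencies.

\begin{thebibliography}{99}

\bibitem{wsc} J.~Wang, V.~Saligrama, and D.~A. Casta\~{n}\'{o}n, ``Structural similarity and distance in learning,'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{ck} J.~Costeira and T.~Kanade, ``A multibody factorization method for independently moving objects,'' \emph{Int. J. Comput. Vis.}, vol.~29, 1998.

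\bibitem{lrr} G.~Liu, Z.~Lin, and Y.~Yu, ``Robust subspace segmentation by low-rank representation,'' in \emph{Proc. ICML}, 2010.

\bibitem{acl} E.~Arias-Castro, G.~Chen, and G.~Lerman, ``Spectral clustering based on local linear approximations,'' \emph{Electron. J. Stat.}, vol.~5, 2011.

\bibitem{alz} E.~Arias-Castro, G.~Lerman, and T.~Zhang, ``Spectral clustering based on local PCA,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{thl} N.~Garc\'ia Trillos, P.~He, and C.~Li, ``Large sample spectral analysis of graph-based multi-manifold clustering,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{cln} H.~Chen, A.~Little, and A.~Narayan, ``Robust multi-manifold clustering via simplex paths,'' arXiv:2507.10710, 2025.

\bibitem{cl} H.~Chen and C.~Li, ``Minimax rates and improved spectral convergence for multi-manifold clustering,'' arXiv:2610.15892, 2026.

\bibitem{gpca} R.~Vidal, Y.~Ma, and S.~Sastry, ``Generalized principal component analysis (GPCA),'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~27, 2005.

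\bibitem{tv} M.~C. Tsakiris and R.~Vidal, ``Algebraic clustering of affine subspaces,'' arXiv:1509.06729, 2015.

\bibitem{hh} R.~Hartshorne and A.~Hirschowitz, ``Droites en position g\'en\'erale dans l'espace projectif,'' in \emph{Algebraic Geometry (La R\'abida, 1981)}. Springer, 1982.

\bibitem{besv} A.~Bhaskara, E.~Evert, V.~Srinivas, and A.~Vijayaraghavan, ``New tools for smoothed analysis: Least singular value bounds for random matrices with dependent entries,'' in \emph{Proc. STOC}, 2024.

\bibitem{ongie} G.~Ongie, R.~Willett, R.~D. Nowak, and L.~Balzano, ``Algebraic variety models for high-rank matrix completion,'' in \emph{Proc. ICML}, 2017.

\bibitem{gk} L.~Guth and N.~H. Katz, ``On the Erd\H{o}s distinct distances problem in the plane,'' \emph{Ann. of Math.}, vol.~181, 2015.

\bibitem{walsh} M.~N. Walsh, ``Concentration estimates for algebraic intersections,'' arXiv:1906.05843, 2019.

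\bibitem{kollar} J.~Koll\'ar, ``Szemer\'edi--Trotter-type theorems in dimension 3,'' \emph{Adv. Math.}, vol.~271, 2015.

\bibitem{cp} M.~Chardin and P.~Philippon, ``R\'egularit\'e et interpolation,'' \emph{J. Algebraic Geom.}, vol.~8, 1999; erratum, vol.~11, 2002.

\bibitem{as} U.~Angehrn and Y.-T. Siu, ``Effective freeness and point separation for adjoint bundles,'' \emph{Invent. Math.}, vol.~122, 1995.

\bibitem{chardin} M.~Chardin, ``Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique,'' \emph{Bull. Soc. Math. France}, vol.~117, 1989.

\bibitem{laz} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry II}. Springer, 2004.

\bibitem{dem} J.-P. Demailly, \emph{Complex Analytic and Differential Geometry}. Institut Fourier, 2012.

\bibitem{dk} J.-P. Demailly and J.~Koll\'ar, ``Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~34, 2001.

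\bibitem{barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\bibitem{forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, 2002.

\bibitem{hm} M.~Hardt and A.~Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{Proc. COLT}, 2013.

\bibitem{fuji} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, 1980.

\bibitem{alon} N.~Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, 2009.

\end{thebibliography}

\end{document}
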